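# Limits on the collusion that fair or aggregative strategies can guarantee in the Cournot oligopoly game

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cournot limit theorem says that the profit of an industry vanishes as the number $N$ of firms grows. However, a firm committed to an autocratic strategy changes the game faced by the others, and it can lead a single opponent to collusion. We ask whether the limit theorem survives such a firm. We consider the undiscounted repeated Cournot game with linear demand. The opponents compare constant outputs by their long-run payoffs, and long-run prices and profits are assumed to be continuous in these outputs. A strategy *guarantees* a profit if the industry earns it in every coarse correlated equilibrium of the resulting game among the opponents. First, we prove that a fair strategy guarantees at most a fraction $O(\log N/N)$ of the monopoly profit, whatever it observes and remembers. Second, among strategies which observe only the total output, fair or not, the best guarantee is asymptotically equal to the Cournot–Nash profit. Third, a memory-one strategy with neither property guarantees full collusion for every $N$.

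## Author summary

A firm can unilaterally make its profit equal to the average profit of its competitors by watching only their total production. Simulations have shown that this rule encourages collusion with one learning competitor, but not with two. Could a better rule work in a market of any size? We study the worst outcome that is consistent with competitors who learn without regret. Among rules with a continuous long-run response, insisting on fairness is already fatal in a large market. So is watching only total production. A rule which identifies over-producers and gives up fairness when it punishes them secures the cartel.

## 1 Introduction

Zero-determinant (ZD) strategies allow one player of a repeated game to impose a linear relation on the payoffs [1]. They were extended to multiplayer dilemmas [2] and, under the name of autocratic strategies, to arbitrary action spaces [3]. When the relation has positive slope, an opponent who improves its own payoff also improves that of the autocratic player. This mechanism has produced collusion between an algorithm and human subjects in a Cournot duopoly [4].

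Ueda, Yagi and Ichinose [5] determined the parameter ranges of several classes of two-point autocratic strategies in the $N$-firm Cournot game. In particular, they found a fair strategy, which always earns the average payoff of the opponents. In their simulations it promoted collusion for $N=2$ but not for $N=3$. This strategy has two conspicuous features: it is fair, and it treats the opponents as one player by looking only at their total output. We ask whether either feature, by itself, limits the collusion which any strategy can guarantee.

Known limit theorems do not answer this question. No-regret learning in Cournot games has been analyzed for a given, well-behaved demand [6, 7], whereas an autocratic firm can present its opponents with an almost arbitrary effective demand. Anti-folk theorems for large markets [8, 9, 10] rely on the action of one firm being hard to detect, whereas here there is no noise and no discounting. Recent work on pricing games studies the high prices which are compatible with no-regret learning [11, 12, 13]. We study the profit which is *forced* by it.

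In this paper, we measure a strategy by the worst coarse correlated equilibrium of the game that it induces among opponents who choose constant outputs. For strategies with a continuous long-run response, we make three contributions.

First, every fair strategy guarantees only $O(\log N/N)$ of the monopoly profit. This order is optimal up to the logarithm.

Second, we find the exact asymptotic value of the best guarantee among all strategies which observe only total output. It is the Cournot–Nash profit. We also show that a strategy with both features can guarantee full collusion if and only if $N=2$.

Third, we construct a strategy with neither feature which guarantees full collusion for all $N$.

Section 2 describes the model, and Section 3 prepares three lemmas. The results are stated in Section 4 and discussed in Section 5. All proofs are collected in Section 6.

## 2 Model

We use the game of [5], and choose units so that the competitive total output and the largest price margin both equal $1$. When the total output is $Q$, the margin (price minus unit cost) is
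$$M(Q):=\max\{1-Q,\,-c\},$$
where $c>0$ is the unit cost. Each of the $N=n+1\ge2$ firms chooses an output in $[0,x_{\max}]$, with $x_{\max}\ge 1+c$. Its payoff is its output times $M(Q)$.

Under full collusion each firm produces $1/(2N)$, and the industry earns $1/4$. In the Cournot–Nash equilibrium the industry earns $N/(N+1)^2$.

Player $0$ commits to a strategy $\sigma$ of the repeated game, which may be random and may have unbounded memory. We write $x$ for its output, $y=(y_1,\dots,y_n)$ for the outputs of the opponents, and $Y:=\sum_k y_k$. Its payoff exceeds the average payoff of the opponents by
$$B(x,y):=(x-Y/n)\,M(x+Y).$$

**Definition 1.** A strategy of player $0$ is

- *fair* if the time average of $\mathbb E B$ tends to $0$ against all strategies of the opponents;
- *unbeatable* if the lower limit of this average is always non-negative;
- *aggregative* if it depends on the past outputs of the opponents only through their totals;
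- *regular* if, when the opponents repeat a profile $y$ forever, the time averages of $\mathbb E M(Q)$ and $\mathbb E[QM(Q)]$ converge to continuous functions $m(y)$ and $\Pi(y)$.

No modulus of continuity is imposed, so $m$ may be arbitrarily steep. For aggregative strategies we write $m(Y)$.

The fair two-point strategy of [5] has all four properties. Indeed, against constant opponents it is a two-state Markov chain whose switching probabilities are continuous in $Y$ and never both zero.

We suppose that the opponents adapt slowly, so that they evaluate an output by its long-run payoff, as the adapting player in [1] does for its strategy. They then play the *induced game*, in which opponent $k$ chooses $y_k$ and receives $y_km(y)$. A probability measure $\rho$ on profiles is a *coarse correlated equilibrium* (CCE) [14] of this game if
$$\mathbb E_\rho\big[z\,m(z,y_{-k})\big]\le \mathbb E_\rho\big[y_k\,m(y)\big]\qquad(\forall k,\ \forall z\in[0,x_{\max}]).$$
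If each opponent has vanishing regret against constant outputs, all limit points of the empirical distribution of play are CCE [15]. Conversely, independent sampling from any CCE almost surely gives a path with vanishing regret.

**Definition 2.** The *guaranteed profit* of a regular strategy is
$$G(\sigma):=\min\{\mathbb E_\rho\Pi:\ \rho\text{ is a CCE of the induced game}\}.$$

Since $M$ is non-increasing and $QM(Q)\le M(Q)$, we always have
$$-c\le m(y)\le M(Y)\le1,\qquad \Pi(y)\le m(y).\tag{1}$$
For a fair strategy, $\Pi(y)=Wm(y)$, where $W:=NY/n$.

## 3 Preliminaries

The first lemma says that an unbeatable firm cannot make its opponents lose money unless their average output exceeds the competitive level $1/N$.

**Lemma 1.** *A regular unbeatable strategy satisfies $m(y)^2\le(1-W)\,m(y)$. In particular, $m(y)=0$ for $Y=n/N$, and $m(y)\le0$ for $Y\ge n/N$.*

The second lemma uses the ordinal potential which Monderer and Shapley found for Cournot games [16].

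**Lemma 2.** *Let the strategy be regular. If $m\le0$ everywhere, then $y=0$ is a Nash equilibrium of the induced game. Otherwise, let $y^*$ maximize $m(y)\prod_ky_k$, and put $m^*:=m(y^*)$ and $\pi_k:=y_k^*m^*$. Then all $y_k^*$ are positive, $0<m^*\le1-Y^*$, and*
$$z\,m(z,y_{-k})\le\pi_k\prod_{l\ne k}\frac{y_l^*}{y_l}\tag{2}$$
*whenever $y_{-k}$ has positive entries. In particular, $y^*$ is a Nash equilibrium. For an aggregative strategy, $y_k^*=Y^*/n$ and $Y^nm(Y)\le (Y^*)^nm^*$ for all $Y$.*

Thus a CCE always exists. The third lemma is a version of the standard duality for correlated equilibria [17, 18].

**Lemma 3.** *Let the strategy be regular, and let $f$ be continuous. Suppose that $\mathbb E_\rho f>g$ for every CCE $\rho$. Then there are finitely supported non-negative measures $\mu_1,\dots,\mu_n$ on $[0,x_{\max}]$, not all zero, such that*
$$\sum_k\int\big[z\,m(z,y_{-k})-y_km(y)\big]\,d\mu_k(z)\ge g-f(y)\qquad(\forall y).$$

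See Section 6.1 for the proofs.

## 4 Theoretical results

### 4.1 A benchmark

We begin with a fair strategy which imitates the average opponent. Its fairness comes from feedback on the cumulative payoff difference, as in [19], combined with the two actions found in [5].

**Proposition 1.** *For every $N\ge2$ there is a regular, fair and aggregative strategy under which every CCE has margin $1/N$ and industry profit $(N-1)/N^2$.*

See Section 6.2 for the proof. These are the Cournot–Nash values for $N-1$ firms, so imitation removes exactly one competitor. For $N=2$ it gives full collusion.

### 4.2 Fair strategies

Next, we allow the strategy to observe every opponent and to treat the opponents differently.

**Theorem 1.** *There is $N_0$, depending only on $c$, with the following property. If $N\ge N_0$ and $\sigma$ is regular and unbeatable, then the induced game has a CCE in which the total payoff of the opponents is at most $1000\log N/N$. In particular, if $\sigma$ is regular and fair,*
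$$G(\sigma)\le\frac{1000\log N}{N-1}.$$

See Section 6.3 for the proof. We have not optimized the constant. By Proposition 1, the bound is optimal up to a factor of order $\log N$.

### 4.3 Aggregative strategies

Here we drop fairness, so that player $0$ may inflict and bear any losses.

**Theorem 2.** *For every $\varepsilon>0$ there is $N_0$, depending only on $c$ and $\varepsilon$, with the following property. If $N\ge N_0$ and $\sigma$ is regular and aggregative, then the induced game has a CCE with $\mathbb E_\rho m\le(1+\varepsilon)/N$. Consequently,*
$$\lim_{N\to\infty}\ \frac{\sup\{G(\sigma):\sigma\text{ regular and aggregative}\}}{N/(N+1)^2}=1 .$$

See Section 6.4 for the proof. Thus the power to commit adds asymptotically nothing to the Cournot–Nash profit.

The proof uses only that $m$ is continuous, at most $1$, and non-positive for $Y\ge1$. It therefore gives a Cournot limit theorem, for the worst CCE, which is uniform over all such demand curves. Linear demand shows that the constant is sharp.

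When both features are present, duopoly is the only exception.

**Proposition 2.** *A regular, fair and aggregative strategy with $G(\sigma)=1/4$ exists if and only if $N=2$.*

See Section 6.5 for the proof.

### 4.4 Strategies with neither feature

Finally, we consider retaliation against firms which exceed a quota, an idea that goes back to Osborne [20].

**Theorem 3.** *For every $N\ge2$ there is a regular memory-one strategy whose induced game has a unique CCE. In this CCE all $N$ firms produce $1/(2N)$, so $G(\sigma)=1/4$.*

See Section 6.6 for the proof. The firms share the monopoly profit equally, but the strategy is unfair away from the equilibrium.

## 5 Discussion

We have shown that fairness and aggregation each prevent a regular strategy from guaranteeing collusion in a large market. The reasons are different. A fair firm cannot impose losses at the competitive output, and hence cannot get rid of profiles which earn nothing. An aggregative firm cannot tell a shared output from a concentrated one. A steep response to the total can then be undermined by correlated play in which a few firms produce nearly everything.

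These obstructions are invisible at the Nash equilibrium of Lemma 2. To see this, modify the strategy of Proposition 1 so that, with a suitable probability, it produces $1-Y$ instead of imitating. It remains fair and aggregative, and it realizes $m=\min\{1-W,(2W)^{-n}/2\}$ for $W\le1$. Full collusion then maximizes the potential for every $N$.

Our results concern guarantees. A particular learning algorithm may avoid the bad CCE. Moreover, the learners simulated in [5] have two actions and compare one-shot payoffs, so Proposition 2 parallels that simulation but does not describe it.

We have not determined whether the logarithm in Theorem 1 is necessary, and the proof of Theorem 2 gives no rate of convergence. Discontinuous responses and opponents with history-dependent policies also remain to be studied.

## 6 Methods

### 6.1 Proofs of Lemmas 1–3

*Lemma 1.* We have $B=(Q-W)M(Q)$. Also $QM(Q)\le M(Q)(1-M(Q))$, with equality for $Q\le1+c$. Hence $B\le(1-W)M-M^2$. Averaging over time and using Jensen's inequality, we obtain $0\le(1-W)m-m^2$.

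*Lemma 2.* The first claim is immediate. Otherwise, by continuity, the maximum of $m(y)\prod_ky_k$ is positive. Hence $y_k^*>0$ and $m^*>0$, and (1) gives $m^*\le1-Y^*$. Inequality (2) restates maximality. The last claim follows from the inequality of arithmetic and geometric means.

*Lemma 3.* The CCE constraints and the constraint $\mathbb E_\rho f\le g$ define weakly closed sets of probability measures with empty intersection. By compactness, finitely many regret functions $D_1,\dots,D_r$ of the form $zm(z,y_{-k})-y_km(y)$, with $r\ge1$, already give an empty intersection.

The vectors $(\mathbb E_\rho D_1,\dots,\mathbb E_\rho D_r,\mathbb E_\rho f-g)$ therefore form a compact convex set disjoint from the non-positive orthant. Some linear form with non-negative coefficients is bounded below on this set by a positive number. Since the set is bounded, we may make all coefficients positive. Dividing by the last coefficient and taking Dirac measures proves the lemma.

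### 6.2 Proof of Proposition 1

Let $\Delta:=\max|B|$, and let $b$ be the sum of the past values of $B$. Player $0$ produces $1/N$ in the first round. Afterwards it produces

- $1/N$ if $b<-\Delta$;
- $x_{\max}$ if $b>\Delta$;
- the previous value of $Y/n$ otherwise.

Since $B(1/N,y)\ge0\ge B(x_{\max},y)$ for all $y$, we always have $|b|\le2\Delta$. Hence the strategy is fair. Against constant opponents it produces $Y/n$ from the second round on, so $m(y)=M(W)$ and $\Pi(y)=WM(W)$.

Put $w_k:=Ny_k/n$. The payoff of opponent $k$ is proportional to $w_kM(W)$. We sum the regrets for the deviations to $w_k=1/N$. For $W\le1+c$, the inequality $M(Q)\ge1-Q$ gives
$$\frac1N\sum_kM\Big(W-w_k+\frac1N\Big)-WM(W)\ge\Big(W-\frac nN\Big)^2 .$$
For $W>1+c$, the left-hand side is at least $c(W-n/N)>0$. Its expectation in a CCE is non-positive. Therefore $W=n/N$ almost surely, which gives the stated values.

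### 6.3 Proof of Theorem 1

Put $g:=1000\log N/N$, and let $N$ be large in terms of $c$. Suppose that $\mathbb E_\rho[Ym]>g$ for every CCE. Take $\mu_k$ from Lemma 3, let $\lambda_k$ be its total mass, and put $\Lambda(y):=\sum_k\lambda_ky_k$. Then
$$\sum_k\int z\,m(z,y_{-k})\,d\mu_k(z)\ge(\Lambda(y)-Y)\,m(y)+g\qquad(\forall y).\tag{3}$$
Take $y^*$ from Lemma 2, and put $d:=1-Y^*$ and $R:=\sum_k\lambda_k\pi_k$. Since $y^*$ is a CCE,
$$g<\sum_k\pi_k\le m^*\le d<1.$$
We will show that (3) forces a negative margin at a profile where Lemma 1 says that the margin is zero.

**Step 1: all $\lambda_k$ are large.** Apply (3) to the multiple of $y^*$ whose total is $n/N$. There $m=0$, so (2) gives
$$g\le R\,(NY^*/n)^{n-1}\le R\,(1-d/2)^{n-1}.$$
Since $d>g$, this implies $R\ge N^4$. Applying (3) to $y^*$ itself, we find
$$\sum_k\int\big[\pi_k-z\,m(z,y^*_{-k})\big]\,d\mu_k(z)\le1,\tag{4}$$
where all integrands are non-negative. Since $m\le1$, it follows that $\sum_l\int z\,d\mu_l\ge R-1\ge R/2$.

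Now apply (3) to the profile in which opponent $k$ produces $1+c$ and the others produce nothing. The margin is $-c$, and it stays $-c$ after a deviation by any $l\ne k$. Hence
$$c\sum_l\int z\,d\mu_l\le\int z\,(M(z)+c)\,d\mu_k+c(1+c)\lambda_k\le2(1+c)^2\lambda_k .$$
For large $N$, we conclude that $\lambda_k\ge R/N\ge N^3$ for every $k$.

**Step 2: a few opponents have substantial deviations.** Let $K:=\{k:\pi_k\ge g/(2N)\}$. Then $\sum_{k\in K}\pi_k\ge g/2$, and $\pi_k\ge N^{-2}$ for $k\in K$. For $k\in K$, define
$$I_k:=\{z:\ z\,m(z,y^*_{-k})\ge\pi_k/2\}.$$
By (4), the complement of $I_k$ has $\mu_k$-mass at most $2N^2$. Thus $\mu_k(I_k)\ge R/(2N)$.

If $z\in I_k$, then $0<m(z,y^*_{-k})\le d+y_k^*$ by (1). Hence $z<1$ and
$$z\ge\frac{\pi_k}{2(d+y_k^*)}\ge\zeta_k:=\min\Big\{\frac{\pi_k}{4d},\frac g4\Big\}\ge\frac g{8Nd}\ge N^{-2}.$$
Moreover, $\sum_{k\in K}\zeta_k\ge g/8\ge3/N$. Choose a minimal subset of $K$ on which the sum of $\zeta_k$ is at least $3/N$, and relabel it as $\{1,\dots,j\}$. By minimality,
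$$j\le\frac{24d}g+1\le\frac{25d}{g}=\frac{Nd}{40\log N}.\tag{5}$$

**Step 3: a chain of profiles.** Put
$$\theta:=\frac{\sum_{l>j}y_l^*}{n/N-jN^{-2}},\qquad\text{so that}\qquad 0<\theta\le\frac{1-d}{1-2/N}\le1-\frac d2 .$$
For $0\le i\le j$, let $E_i$ be the set of profiles with
$$y_k\in I_k\ \ (k\le i),\qquad y_k=N^{-2}\ \ (i<k\le j),\qquad y_l=y_l^*/\theta\ \ (l>j).$$
On every $E_i$ we have $Y\ge n/N$, so Lemma 1 gives $e_i:=\inf_{E_i}(-m)\ge0$. The single profile in $E_0$ has $Y=n/N$, so $e_0=0$. On $E_j$ we have $Y\ge1+1/N$, so $e_j\ge1/N$ by (1).

For $y\in E_i$ and all $k$ and $z$, inequality (2) gives
$$z\,m(z,y_{-k})\le\pi_k\delta,\qquad\delta:=N^{2j}\theta^{\,n-j-1}.$$
We also have $\Lambda(y)\le RN^2/\theta$. Indeed, $y_k\le1\le N^2\pi_k$ for $k\le j$, and $y_l=\pi_l/(m^*\theta)\le N^2\pi_l/\theta$ for $l>j$.

**Step 4: losses propagate backwards.** Let $y\in E_{i-1}$. A deviation of opponent $i$ into $I_i$ leads to $E_i$, and pays at most $-N^{-2}e_i$. The left-hand side of (3) is therefore at most $R\delta-Re_i/(2N^3)$. The right-hand side is at least $\Lambda(y)m(y)$, since $m(y)\le0$. Thus
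$$e_{i-1}\ge\frac\theta{N^2}\Big(\frac{e_i}{2N^3}-\delta\Big).$$
In particular, $e_i\ge4N^3\delta$ implies $e_{i-1}\ge\theta N^{-6}e_i$.

By (5), we have $n-2j-1\ge2N/3$ and
$$4N^{8j+4}\theta^{\,n-2j-1}\le N^{13j}e^{-Nd/3}\le e^{(13/40-1/3)Nd}\le1 .$$
This is equivalent to $N^{-1}(\theta N^{-6})^j\ge4N^3\delta$. Downward induction now gives $e_i\ge N^{-1}(\theta N^{-6})^{j-i}$ for all $i$. Hence $e_0>0$, a contradiction.

The bound on $G$ follows from $\Pi=(N/n)\,Ym$.

### 6.4 Proof of Theorem 2

The second assertion follows from the first, from (1), and from Proposition 1.

Suppose that the first assertion fails. Then there is $\beta\in(0,1)$ such that, for infinitely many $n$, some regular aggregative strategy has $\mathbb E_\rho m>g:=1/(\beta n)$ in every CCE. We rescale around the Nash equilibrium, pass to a limit, and show that the limiting inequalities are inconsistent.

**Rescaling.** Apply Lemma 3 with $f=m$, and average over permutations of the opponents. All $\mu_k$ then equal one measure $\mu$, of mass $\lambda>0$. Take $Y^*$ and $m^*>g$ from Lemma 2, and put
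$$q:=\frac{Y^*}n,\qquad h_n(u):=\frac{m(Y^*+qu)}{m^*},\qquad\gamma_n:=\frac g{m^*}\in\Big[\frac1n,1\Big),\qquad\eta_n:=\frac1{\lambda Y^*},$$
and $\alpha_n(u):=1+u/n-\eta_n$. Let $t_n$ be a random variable such that $qt_n$ has law $\mu/\lambda$.

For outputs $qT_k$ with $0\le T_k\le(1+c)n$ and $\sum_kT_k=n+u$, the inequality of Lemma 3 becomes
$$\alpha_n(u)h_n(u)+\eta_n\gamma_n\le\frac1n\sum_k\mathbb E\big[t_nh_n(u-T_k+t_n)\big].\tag{6}$$
The function $h_n$ is continuous, and by Lemma 2 and (1),
$$h_n(0)=1,\qquad h_n(u)\le\varphi_n(u):=(1+u/n)^{-n},\qquad h_n\le\beta n\gamma_n .$$
Put $n':=n+\sqrt n$. We use three elementary facts.

- **(a)** For $u>-n$ and $t\ge0$, we have $t\varphi_n(u-1-u/n+t)\le(1+u/n)\varphi_n(u)$, with equality only at $t=1+u/n$.
- **(b)** We have $\varphi_n(u)\to e^{-u}$ locally uniformly, and $\varphi_n(u)=o(\gamma_n)$ uniformly for $u\ge\sqrt n$.
- **(c)** For fixed $R\ge0$, the supremum of $t\varphi_n(v+t)$ over $v\ge-R$ and $t\ge K$ tends to $Ke^{R-K}$ for fixed $K>1$. It is $o(\gamma_n)$ for $K=n'$.

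When the output is shared equally, (6) reads
$$\alpha_n(u)h_n(u)+\eta_n\gamma_n\le\mathbb E\big[t_nh_n(u-1-u/n+t_n)\big]\qquad(-n<u\le2n).\tag{7}$$
When one opponent produces everything, it gives
$$\alpha_n(u)h_n(u)+\eta_n\gamma_n\le\Big(1-\frac1n\Big)\mathbb E\big[t_nh_n(u+t_n)\big]+\beta D_n+o(\gamma_n)\qquad(-n<u\le3\sqrt n),\tag{8}$$
where $D_n:=\gamma_n\mathbb E[t_n;\,t_n\le n']$. Here we bounded the producer's term $t\,h_n(t-n)/n$ by $\beta\gamma_nt$ for $t\le n'$, and by $(t/n)^{1-n}=o(\gamma_n)$ for $t>n'$.

Along a subsequence, $\eta_n\to\eta\in[0,\infty]$, $\gamma_n\to\gamma$, and $t_n\to t$ in law on $[0,\infty]$. Below, $K$ always denotes a finite number which is not an atom of $t$. Put
$$\alpha:=1-\eta,\qquad\tau_K:=\mathbb E[t;\,t\le K],\qquad\tau:=\sup_K\tau_K .$$

**Step 1: $\eta<1$.** Let $\sqrt n\le u\le2n$. By (7) and (a),
$$\alpha_n(u)h_n(u)+\eta_n\gamma_n\le(1+u/n)\varphi_n(u).$$
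If $\alpha_n(u)\le0$, this and $h_n\le\varphi_n$ give $\gamma_n\le\varphi_n(u)$, contrary to (b). Hence $\alpha_n(u)>0$, and so $\eta\le1$.

Suppose that $\eta=1$. The same inequality gives $h_n\le-(1-o(1))\gamma_n$ on $[\sqrt n,\,n+2\sqrt n]$. Let $u_n$ be the last point of $[0,\sqrt n]$ at which $h_n$ equals $-\beta\gamma_nn/(n-1)$. Then $h_n$ is at most this value on $[u_n,u_n+n']$.

By (c), the right-hand side of (8) at $u_n$ is at most $o(\gamma_n)$. The left-hand side is $(1+o(1))\gamma_n$, because $\alpha_n(u_n)\to0$. This is a contradiction.

**Step 2: a tail bound.** Put $\kappa_*:=1/(1+\alpha-\tau)$, with $\kappa_*=\infty$ if $\tau\ge1+\alpha$. Note that $\kappa_*\ge1/2$. We claim that, for every $\kappa\in[0,\kappa_*)$ and every $R>0$, there is $C\ge1$ such that for large $n$
$$h_n(u)\le C\varphi_n(u)-\kappa\eta_n\gamma_n\qquad(-R\le u\le n+R\sqrt n).\tag{9}$$

Call $\kappa$ admissible if this holds for every $R$. Clearly $0$ is admissible. Let $\kappa$ be admissible. In (7), use (9) with $R+1$ when $t_n\le K$, and use $h_n\le\varphi_n$ otherwise. By (a),
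$$\alpha_n(u)h_n(u)\le3C\varphi_n(u)-\eta_n\gamma_n\big(1+\kappa\tau_K-o(1)\big).$$
In the range of (9) we have $\alpha/2\le\alpha_n(u)\le1+\alpha+o(1)$. Hence every non-negative number below $(1+\kappa\tau_K)/(1+\alpha)$ is admissible. Iterating, with $K$ large, proves the claim.

**Step 3: $\tau\le\alpha$.** First let $\eta=0$. Then (7) at $u=0$ gives $\mathbb E[te^{1-t};\,t<\infty]\ge1$. Hence $t=1$ almost surely, and $\tau=\alpha=1$.

Next let $\eta>0$, and suppose that $\tau_K>\alpha$ for some $K$. Put $\Delta_n:=\gamma_n+D_n$. By (9) with $\kappa=1/3$, and by (b), we have $h_n\le-\eta\gamma_n/4$ on $[\sqrt n,\,n+9\sqrt n]$. Inserting this in (7), and using (c), we obtain
$$h_n\le-\eta\Delta_n/4\quad\text{on }[2\sqrt n,\,7\sqrt n].$$

We now insert this bound in (7) repeatedly. The terms with $K<t_n\le n'$ are non-positive, and those with $t_n>n'$ are absorbed by $\eta_n\gamma_n$. Each repetition therefore multiplies the bound by a fixed factor in $(1,\tau_K/\alpha)$, and shortens the interval by at most $K+2$. Thus, for any fixed $A>0$ and large $n$,
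$$h_n<-A\Delta_n\quad\text{on }[3\sqrt n,\,6\sqrt n].$$

Let $u_n$ be the last point of $[0,3\sqrt n]$ at which $h_n=-A\Delta_n$. Then $h_n\le-A\Delta_n$ on $[u_n,u_n+K]$, and $h_n\le0$ on $[u_n,u_n+n']$. At $u_n$, inequality (8) gives
$$-(\alpha+o(1))A\Delta_n\le-(\tau_K-o(1))A\Delta_n+\beta D_n+o(\gamma_n).$$
This is false when $A(\tau_K-\alpha)>1$. Hence $\tau\le\alpha$, and in particular $\kappa_*\le1$.

**Step 4: large deviations.** Fix $\kappa\in(0,\kappa_*)$, and take $C$ from (9) with $R=1$. By (c), for large $K$ and $n$ we have $Cz\varphi_n(z-1)\le1$ for all $z>K$. Inequality (7) at $u=0$, together with (a), then yields
$$1-\eta_n+\eta_n\gamma_n\le1-\kappa\eta_n\gamma_n\mathbb E[t_n;\,K<t_n\le n'].$$
Since $\eta_n>0$, we get $\kappa\gamma_n\mathbb E[t_n;\,K<t_n\le n']\le1-\gamma_n$. Thus $D_n$ is bounded, and we may assume that $D_n\to D$. Letting $K\to\infty$ and $\kappa\to\kappa_*$, we obtain
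$$D=\gamma\tau+\omega,\qquad\text{where }\ \omega\ge0\ \text{ and }\ \kappa_*\omega\le1-\gamma.\tag{10}$$

**Step 5: the limiting inequalities.** Define
$$H(u):=\limsup_{n\to\infty,\ v\to u}h_n(v)\in[-\infty,e^{-u}],\qquad F(v):=\mathbb E[tH(v+t);\,0<t<\infty].$$
Then $H(0)=1$. If $v_n\to v$, we claim that
$$\limsup_n\mathbb E[t_nh_n(v_n+t_n)]\le F(v)-\eta\kappa_*\omega .$$
To see this, split the expectation into three parts.

- For $t_n\le K$, Skorokhod's representation and Fatou's lemma give the bound $\mathbb E[tH(v+t);\,0<t\le K]$.
- For $K<t_n\le n'$, (9) and (c) give the bound $CKe^{R-K}-\kappa\eta(D-\gamma\tau_K)$, where $R=|v|+1$.
- For $t_n>n'$, the upper limit is at most $0$ by (c).

Letting $K\to\infty$ and then $\kappa\to\kappa_*$ proves the claim.

Put $\xi:=\eta(\gamma+\kappa_*\omega)$. Let $T\ge0$ be a random variable with finitely many values and mean $1$. Approximate its law by $n$-tuples, rescaled to have sum $n$. Then (6) at $u=0$ gives
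$$\alpha+\xi\le\mathbb E\,F(-T).\tag{11}$$
Similarly, (8), applied along points which realize $H(u)$, gives
$$\alpha H(u)+\xi\le F(u)+\beta D\qquad(\forall u\in\mathbb R).\tag{12}$$

**Step 6: contradiction for $\eta=0$.** Here $t=1$, so $F(v)=H(v+1)$ and $\alpha=\tau=\kappa_*=1$. Also $\xi=0$, and $D\le1$ by (10). For $0<p<1$, let $T=2$ with probability $p/(1+p)$, and $T=1-p$ otherwise. Then (11) gives
$$1+p\le pH(-1)+e^{-p}.$$
Letting $p\to0$, we find $H(-1)\ge2$. However, (12) at $u=-1$ gives $H(-1)\le1+\beta<2$.

**Step 7: contradiction for $0<\eta<1$.** The tangent to $z\mapsto ze^{-z}$ at $z=\alpha$ has positive slope and lies above the graph on $[0,\infty)$. Since $\tau\le\alpha$, it follows that $\mathbb E[te^{-t};\,t<\infty]\le\alpha e^{-\alpha}$.

Put $r:=\tau/\alpha\le1$ and $\theta:=\max\{\beta D-\xi,0\}$. For $i=0,1,2,\dots$ and all $u$, we have
$$H(u)\le e^{-u-i\alpha}+i\theta/\alpha,\qquad F(u)\le\alpha e^{-u-(i+1)\alpha}+ir\theta .$$
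Indeed, the first inequality holds for $i=0$, and it implies the second for the same $i$. By (12), the second implies the first for $i+1$.

Since $H(0)=1$, we must have $\theta>0$. Thus $\theta=\beta D-\xi$ and $D>0$.

Let $i$ be a bounded random non-negative integer with mean $\eta/\alpha$, and put $T:=(i+1)\alpha$. Then $T$ has mean $1$, and $F(-T)\le\alpha+ir\theta$. So (11) gives $\alpha\xi\le\eta r\theta$, that is,
$$(\gamma+\kappa_*\omega)(\alpha+\eta r)\le\beta rD.\tag{13}$$
The left-hand side is positive, because $D=\gamma\tau+\omega>0$. It is also at least $rD$. Indeed, $\alpha+\eta r\ge r\ge r\tau$, and $\kappa_*(\alpha+\eta r)\ge r$ follows from
$$\alpha+\eta r-r(1+\alpha-\tau)=\alpha(1-r)^2\ge0 .$$
Since $\beta<1$, inequality (13) is impossible. This completes the proof.

### 6.5 Proof of Proposition 2

The case $N=2$ follows from Proposition 1. Let $n\ge2$, and suppose that $G(\sigma)=1/4$.

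The equilibrium $y^*$ of Lemma 2 satisfies $W^*m^*\ge1/4$, and $m^*\le1-W^*$ by Lemma 1. Hence $W^*=m^*=1/2$. Define $q$, $h_n$ and $\varphi_n$ as in Section 6.4. We have $h_n\le\varphi_n$, and Lemma 1 gives $h_n(u)\le1-u/n$ for $u\le0$.

We measure the regret of an opponent for the deviation to $qt$ in units of $qm^*$. At $y^*$ it is $r_0(t)=th_n(t-1)-1$. By (a), $r_0(t)\le0$, with equality only at $t=1$.

Let $r_1(t)$ be the expected regret under a uniformly random permutation of $q(1-p,1+p,1,\dots,1)$. For small $p>0$,
$$n\,r_1(1)=h_n(p)+h_n(-p)-2\le\varphi_n(p)-1+p/n<0,$$
because $\varphi_n'(0)=-1$ and $n\ge2$.

By continuity and compactness, giving a small weight to this second distribution makes every regret uniformly negative. We can then give a still smaller weight to $y=0$ and retain a CCE. Since $\Pi\le1/4$ and $\Pi(0)=0$, this CCE has profit below $1/4$, a contradiction.

### 6.6 Proof of Theorem 3

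Put $q:=1/(2N)$ and $V:=\sum_k\max\{y_k,q\}$. Define
$$m(y):=\begin{cases}\displaystyle\min\Big\{\frac12,\,1-V\Big\}\prod_k\Big(\frac q{\max\{y_k,q\}}\Big)^2&(V<1),\\[2ex] M(V)&(V\ge1).\end{cases}$$
This function is continuous, and $-c\le m(y)\le M(V)\le M(Y)$. It is realized by the memory-one strategy which replies to the previous profile $y$ with $x=\max\{0,\,1-Y-m(y)\}$. This strategy is regular, and its reply to $(q,\dots,q)$ is $q$.

It suffices to show that
$$S(y):=\sum_k\big[q\,m(q,y_{-k})-y_km(y)\big]>0\qquad\text{for }y\ne(q,\dots,q),$$
because $\mathbb E_\rho S\le0$ in every CCE. Note that replacing $y_k$ by $q$ never increases $V$.

Let $V<1$, so that $m(y)>0$. If $y_k<q$, then $m(q,y_{-k})=m(y)$. If $y_k>q$, then $m(q,y_{-k})\ge(y_k/q)^2m(y)$. In both cases the $k$th term of $S$ is positive.

Let $V=1$, so that $m(y)=0$. All terms are non-negative. Some $y_k$ exceeds $q$, and the corresponding term is positive.

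Let $V>1$. Then $m(q,y_{-k})\ge M(V)$ for all $k$, and $Y\ge V-nq>nq$. Hence $S(y)\ge(nq-Y)M(V)>0$.

Therefore every CCE is concentrated on $(q,\dots,q)$. Since a CCE exists by Lemma 2, the theorem follows.
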